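# Nyström Approximation with a Sketch That Steers Its Own Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iterative method on a Riemannian manifold may transport one random sketch from iterate to iterate instead of drawing a new one. A Haar-distributed sketch remains Haar under transport to a prescribed point. The next iterate, however, is computed from the sketch, and the Nyström error bound can fail there after one step. We determine the exact distribution of a sketch of dimension $\ell$, given $T$ steps that minimize adaptively chosen convex models over it. The sketch contains the steps, is orthogonal to their residuals, and is otherwise weighted by a product of Hessian determinants. Under any such weight, we show that the Gaussian singular value bounds $\sqrt\ell\pm\sqrt k$ persist with $k$ replaced by $k+T+1$. Consequently, appending the residuals restores the rank-$k$ Nyström guarantee, up to a constant, while $k+T\le\ell/2$. No assumption is made on the curvature or on how the operator varies between iterates. All $T$ extra columns are needed, and exact recovery of rank-$k$ operators has the sharp threshold $k+T=\ell$.

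## 1. Introduction

Second-order methods on a $d$-dimensional Riemannian manifold $\mathcal M$ meet a new positive semidefinite (PSD) operator $A$, typically a Hessian, at every iterate. When $d$ is large, $A$ is accessed through a sketch, a random subspace $\Xi$ of dimension $\ell\ll d$. The associated Nyström approximation is
$$A\langle\Xi\rangle=A\Omega(\Omega^*A\Omega)^\dagger\Omega^*A,\qquad \operatorname{range}\Omega=\Xi .$$
If $\Xi$ is Haar distributed and independent of $A$, and $\ell\ge2k+2$, then [11, 12]
$$\mathbb E\|A-A\langle\Xi\rangle\|\le C\Big(\lambda_{k+1}(A)+\frac1\ell\sum_{j>k}\lambda_j(A)\Big).\tag{1.1}$$

Nie, Gao, Han, Jawanpuria, Mishra and Wen [18] develop this approximation on manifolds. They prove that isometric vector transport preserves their Haar–Grassmann sketching condition, and they propose a lazy strategy that transports the sketch for several iterations before refreshing it [18, Section 2.4]. The transport theorem concerns a destination fixed in advance. In the lazy strategy, the sketch determines the destination.

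The difference is visible in $\mathbb R^d$. Let $f(x)=\phi(|x|^2/2)$ with $\phi'(u)=\exp(K(u-\frac12)^3)$, $K>0$, and let $|x_0|=1$. The Newton step within $\Xi$ leads to $x_1=\Pi_{\Xi^\perp}x_0$, where
$$\operatorname{Hess}f(x_1)=\phi'\,\mathrm{Id}+\phi''\,x_1x_1^* .$$
The top eigenvector is orthogonal to $\Xi$, so the Nyström error equals $\lambda_1$. Its ratio to the right side of (1.1), for any $k\ge1$, tends to infinity with $K$. This raises a question: *given the iterates it has produced, what is the distribution of a transported sketch, and for how long can it support Nyström approximation?*

Several lines of work address the reuse of randomness. Kressner and Lam [15] apply one sketch to a prescribed family of matrices. Hardt and Woodruff [13] show that adaptive queries break linear sketches. Defenses based on differential privacy [14] limit the information in each answer, whereas a Newton step releases an exact vector.

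The closest tool is the conditioning technique used by Bolthausen [2] and in query lower bounds [3]. It shows that a random matrix remains fresh on the complement of a few adaptive matrix–vector products. This covers projected gradient steps, but a single Newton step already reads all $\ell$ columns of the sketch. To our knowledge, no earlier result describes the sketch after a sequence of such steps.

### 1.1. Main contributions

Identify the tangent spaces by transport. Suppose that step $t$ computes the minimizer $y_t$ over $\Xi$ of a convex model $F_t$, which may depend arbitrarily on the earlier steps. Let $Y$ be the span of $y_1,\dots,y_T$, and let $Z$ be the span of the residuals $\nabla F_t(y_t)$.

We prove that, given the steps, $\Xi$ has density proportional to
$$\prod_t\det\big(\nabla^2F_t(y_t)|_\Xi\big)\qquad\text{on }\{\Xi:\ Y\subset\Xi\subset Z^\perp\},$$
where the product runs over the steps that enlarge $Y$ (Theorem 2.4). We then control the extreme singular values under all weights of this type (Theorem 3.2).

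It follows that every PSD operator $A$ determined by the steps satisfies
$$\mathbb E\big[\|A-A\langle\Xi+Z\rangle\|\ \big|\ y_1,\dots,y_T\big]\le\lambda_{k+1}+\frac{16k^{2/p}\ell}{p^2}\Big(3\sqrt{\ell\lambda_{k+1}}+\Big(\sum_{j>k}\lambda_j\Big)^{1/2}\Big)^2,$$
where $p=\ell-k-T-1\ge8$ (Theorem 4.1 and Corollary 4.2). Each step therefore uses one unit of oversampling. The same results give relative trace error $1+\varepsilon$ with $\ell=O((k+T)/\varepsilon)$.

We also show that the number of appended columns and the threshold $k+T=\ell$ are optimal. The determinants cannot be ignored: the remaining $\ell-T$ dimensions can be worse than fresh ones by a factor of order $\ell$. The bounds apply to the cubic Newton method of [18] with isometric or Gaussian sketches, and to ridge-regularized Nyström steps.

Some ingredients are borrowed. A single determinant weight is a continuous form of volume sampling [5, 6]. Hessian determinants also arise in statistics when one conditions on a minimizer [1]. Lemma 3.1 is a restricted range inequality of Mhaskar–Saff type [16, 17], and the passage from singular values to approximation errors follows [12].

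### 1.2. Organization

Section 2 derives the conditional law, and Section 3 proves the singular value bounds. Section 4 establishes the approximation errors and their sharpness. Section 5 applies them to optimization, and Section 6 concludes.

### 1.3. Notation

For a subspace $S$, $\Pi_S$ is the orthogonal projection and $A|_S$ is the compression of $A$ to $S$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Eigenvalues are in decreasing order, and $\tau_k(A)=\sum_{j>k}\lambda_j(A)$.

The Nyström residual $A/S=A-A\langle S\rangle$ is a Schur complement:
$$\langle v,(A/S)v\rangle=\min_{u\in S}\langle v-u,A(v-u)\rangle .\tag{1.2}$$
For $H\succ0$ and $W\perp Y$, block elimination gives
$$\det(H|_{Y\oplus W})=\det(H|_Y)\det\big((H/Y)|_W\big).\tag{1.3}$$

## 2. Self-steered sketches and their conditional law

This section specifies how a method may use its sketch and then computes the conditional law, first for one step and then for several.

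### 2.1. Self-steered sketches

**Definition 2.1.** A *model* on a Euclidean space is a coercive $C^1$ function that is $C^2$ with positive definite Hessian away from the origin.

A model is strictly convex, so it has a unique minimizer on each subspace. Examples are positive definite quadratics and the cubic models $\langle b,y\rangle+\frac12\langle y,Hy\rangle+\frac\rho6|y|^3$ with $H\succeq0$ and $\rho>0$.

Let $V=\mathrm T_{x_0}\mathcal M$. Consider a method that minimizes a model over its current sketch, moves to a new point, and transports the sketch there isometrically. The new point and the transport may be any measurable functions of the minimizers found so far. This allows retractions, line searches and rejected steps. Pulling back to $V$ by the accumulated transport gives the following description.

**Definition 2.2.** A *self-steered sketch* consists of a Haar subspace $\Xi\in\mathrm{Gr}(\ell,V)$ and vectors
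$$y_t=\operatorname*{argmin}_{y\in\Xi}F_t(y),\qquad t=1,\dots,T,$$
where each model $F_t$ depends measurably on $y_1,\dots,y_{t-1}$, and $T\le\min(\ell,d-\ell)$.

Randomness independent of $\Xi$ may be included by conditioning on it. Some restriction on the use of the sketch is unavoidable, since the digits of one unrestricted step length could encode all of $\Xi$.

Write $\mathscr F_t=\sigma(y_1,\dots,y_t)$ and $r_t=\nabla F_t(y_t)$, and set
$$Y_t=\operatorname{span}(y_1,\dots,y_t),\qquad Z_t=\operatorname{span}(r_1,\dots,r_t),\qquad N_t=(Y_t+Z_t)^\perp .$$
Optimality gives $Y_t\subset\Xi\subset Z_t^\perp$. Call step $t$ *active* if $y_t\notin Y_{t-1}$, and in that case put $H_t=\nabla^2F_t(y_t)$.

### 2.2. The conditional law

The next lemma treats one step. A uniform law on a family of subspaces means the law invariant under the orthogonal maps that fix the vectors defining the family.

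**Lemma 2.3.** Let $F$ be a model on an $n$-dimensional space with $\nabla F(0)\ne0$. Let $W$ be a Haar subspace of dimension $m$, where $1\le m<n$, and put $y=\operatorname{argmin}_WF$ and $r=\nabla F(y)$. Then $y,r\neq0$ almost surely. Given $y$, the subspace $W$ has density proportional to $\det(\nabla^2F(y)|_W)$ with respect to the uniform law on $\{W:y\in W\subset r^\perp\}$.

*Proof.* We have $y=0$ exactly when $W\perp\nabla F(0)$. We have $r=0$ exactly when $W$ contains the global minimizer of $F$, which is nonzero. Discard these two closed null sets, and write $H=\nabla^2F(y)$.

By the implicit function theorem, $W\mapsto y$ is a $C^1$ map into
$$\Sigma=\{y\ne0:\ \nabla F(y)\ne0,\ \langle y,\nabla F(y)\rangle=0\}.$$
This is a $C^1$ hypersurface with normal $r+Hy$, because $\langle y,r+Hy\rangle>0$. By convexity, the fiber over $y$ is the whole set $\{W:y\in W\subset r^\perp\}$.

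A tangent vector at $W$ is a linear map $X:W\to W^\perp$, represented by the curve $\{w+\epsilon Xw:w\in W\}$. Differentiating the relations $y\in W$ and $r\perp W$ gives
$$\Pi_{W^\perp}\dot y=Xy,\qquad \Pi_WH\dot y=-X^*r .$$
Thus $\dot y=L^{-1}\Gamma X$, where
$$\Gamma X=Xy-X^*r,\qquad L=\Pi_{W^\perp}+\Pi_WH .$$

The map $\Gamma$ has range $(y+r)^\perp$. Its nonzero singular values are $|y|$, $|r|$ and $|y+r|$, with multiplicities $n-m-1$, $m-1$ and $1$.

The map $L$ is block triangular, so $\det L=\det(H|_W)$. Since $L^*(y+r)=r+Hy$, it maps $\mathrm T_y\Sigma$ onto $(y+r)^\perp$ with Jacobian
$$\det(H|_W)\,\frac{|y+r|}{|r+Hy|}.$$

Hence $W\mapsto y$ is a submersion with normal Jacobian $c(y)/\det(H|_W)$, where $c(y)>0$ is constant on each fiber. The Riemannian volume of the fiber is a multiple of its uniform law. The coarea formula gives the claim. ∎

Partial minimization lets us apply the lemma repeatedly.

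**Theorem 2.4 (Law of a self-steered sketch).** Let $s$ be the number of active steps. Almost surely, $\dim Y_T=\dim Z_T=s$. Given $\mathscr F_T$, the sketch has density proportional to
$$\prod_{t\ \mathrm{active}}\det(H_t|_\Xi)\tag{2.1}$$
with respect to the uniform law on $\{\Xi\in\mathrm{Gr}(\ell,V):Y_T\subset\Xi\subset Z_T^\perp\}$.

*Proof.* The statement is trivial before the first step. Assume it after $t-1$ steps, of which $j$ were active. Condition on $\mathscr F_{t-1}$ and drop the subscript $t-1$. Then $\Xi=Y\oplus W$ with $W\subset N$. Since $j<T\le\min(\ell,d-\ell)$,
$$1\le\dim W=\ell-j<d-2j=\dim N .$$

For $w\in N$, let $\widetilde F(w)=\min_{v\in Y}F_t(w+v)$, attained at $v(w)$. This function is coercive and $C^1$, with
$$\nabla\widetilde F(w)=\Pi_N\nabla F_t(w+v(w)).$$
For $w\ne0$, the implicit function theorem gives
$$\nabla^2\widetilde F(w)=\big(\nabla^2F_t(w+v(w))/Y\big)\big|_N\succ0 .$$
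So $\widetilde F$ is a model. Let $w_t$ be its minimizer on $W$. Then $y_t=w_t+v(w_t)$ and $w_t=\Pi_Ny_t$, so the two vectors carry the same information.

If $\nabla\widetilde F(0)=0$, then $w_t=0$. The step is inactive, $y_t$ is determined by the past, and $r_t\in(Y\oplus N)^\perp=Z$. Nothing changes.

Otherwise Lemma 2.3 applies, since the law of $W$ has a density with respect to Haar measure. Almost surely, $w_t$ and $\nabla\widetilde F(w_t)$ are nonzero, and
$$Y_t=Y\oplus\mathbb Rw_t,\qquad Z_t=Z\oplus\mathbb R\nabla\widetilde F(w_t).$$
By Bayes' rule, the new density is proportional to the old one multiplied by $\det((H_t/Y)|_W)$. By (1.3), this factor is proportional to $\det(H_t|_\Xi)$. ∎

When every $H_t$ is a multiple of the identity, (2.1) is constant. This is the case covered by conditioning on matrix–vector products.

### 2.3. A matrix representation

The error analysis uses only the following property of the weight (2.1).

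**Definition 2.5.** A random real matrix is *$s$-tilted* if it has density $P(\Omega)e^{-\|\Omega\|_F^2/2}$, where $P$ is a nonnegative polynomial of degree at most $2s$ along every line with a rank-one direction.

The property is preserved by transposition and by multiplication with fixed orthogonal matrices. It is also preserved by conditioning on rows, deleting rows, or appending independent standard Gaussian rows. These three operations respectively fix variables of $P$, integrate them out, or add variables on which $P$ does not depend.

**Corollary 2.6.** Given $\mathscr F_T$, the sketch is distributed as $Y_T\oplus\operatorname{range}\Omega$, where $\Omega:\mathbb R^{\ell-s}\to N_T$ is $s$-tilted.

*Proof.* Put $K_t=(H_t/Y_T)|_{N_T}$, and give $\Omega$ the density proportional to
$$e^{-\|\Omega\|_F^2/2}\prod_{t\ \mathrm{active}}\det(\Omega^*K_t\Omega).\tag{2.2}$$
With $W=\operatorname{range}\Omega$, each determinant equals $\det(K_t|_W)\det(\Omega^*\Omega)$. Under the Gaussian law, $W$ is Haar and independent of $\Omega^*\Omega$. Together with (1.3), this shows that $Y_T\oplus W$ has the law (2.1).

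By the Cauchy–Binet formula, $\det(\Omega^*K_t\Omega)$ is a sum of squares of minors of $K_t^{1/2}\Omega$. Each minor is affine along a rank-one direction. ∎

## 3. Singular values of tilted Gaussian matrices

The polynomial in (2.2) has total degree $2s(\ell-s)$, which can be of order $\ell^2$. Changing one singular value, however, is a rank-one motion, along which the degree is at most $2s$. This reduces the problem to weighted polynomials in one variable.

We use the Fejér–Riesz inequality [8, Theorem 3.13]: if $h$ is holomorphic near the closed unit disc, then
$$\int_{-1}^1|h(\zeta)|\,d\zeta\le\frac12\int_0^{2\pi}|h(e^{i\theta})|\,d\theta .$$

**Lemma 3.1.** Let $\sigma>0$ be a random variable whose square has density $f(x)=|q(x)|x^{\alpha/2}e^{-x/2}$, where $\alpha>0$ and $q$ is a polynomial of degree at most $D$. Put $\sigma_\pm=\sqrt{D+2+\alpha}\pm\sqrt{D+2}$. For $\delta\geq0$ and $0<\varepsilon<1$,
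$$\mathbb P\big(\sigma\notin[\sigma_--\delta,\sigma_++\delta]\big)\le e^{-\delta^2/2},\qquad \mathbb P(\sigma\le\varepsilon\sigma_-)\le(\sqrt e\,\varepsilon)^\alpha .$$

*Proof.* Let $a=\sqrt{D+2+\alpha}$, $b=\sqrt{D+2}$ and $x(\zeta)=(a+b\zeta)(a+b/\zeta)$. The map $x$ covers $I=[\sigma_-^2,\sigma_+^2]$ twice as $\zeta$ runs over the unit circle. It maps $(0,1)$ bijectively onto $(\sigma_+^2,\infty)$, and $(-1,-b/a)$ bijectively onto $(0,\sigma_-^2)$.

Since $a>b$, the function
$$h(\zeta)=\zeta^{D+2}\,q(x(\zeta))\,x'(\zeta)\,(a+b\zeta)^\alpha\,e^{-(a^2+b^2)/2-ab\zeta}$$
is holomorphic near the closed disc. On the circle, $|h|=f(x)|x'|$. On the two real intervals, $|h|=f(x)|x'|e^{J}$, where
$$J=b^2\log|\zeta|+\frac\alpha2\log\frac{a+b\zeta}{a+b/\zeta}+\frac{ab}2\Big(\frac1\zeta-\zeta\Big).$$
The Fejér–Riesz inequality therefore gives
$$\int_{(0,\infty)\setminus I}f\,e^{J}\,dx\le\int_If\,dx\le1 .\tag{3.1}$$

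Put $\Delta=(x-\sigma_-^2)(x-\sigma_+^2)$. Using $\alpha=a^2-b^2$, differentiation gives
$$\zeta\frac{dJ}{d\zeta}=a^2+b^2-\frac{\alpha^2}{2x}-\frac x2=-\frac{\Delta}{2x},\qquad (\zeta x')^2=\Delta .$$
Regard $J$ as a function of $u=\sqrt x$. It vanishes at $\sigma_\pm$ and grows away from $[\sigma_-,\sigma_+]$ at the rate $\sqrt\Delta/u$. This rate is at least the distance from $u$ to the interval. Hence $J\ge\delta^2/2$ at distance $\delta$ or more.

For $u<\sigma_-$, the identity $\sigma_-\sigma_+=\alpha$ also gives $\sqrt\Delta\ge\alpha(1-u^2/\sigma_-^2)$. Hence $J\ge\alpha(\log(1/\varepsilon)-\frac12)$ for $u\le\varepsilon\sigma_-$. Both claims now follow from (3.1). ∎

The next theorem extends the Gaussian edge bounds [4] to tilted matrices, at the cost of a dimensional prefactor.

**Theorem 3.2.** Let $\Omega$ be an $s$-tilted $k\times m$ matrix.

(i) Suppose $\alpha=m-k-1>0$, and put $\sigma_\pm=\sqrt{m+s}\pm\sqrt{k+s+1}$. With probability at least $1-ke^{-\delta^2/2}$, all $k$ singular values lie in $[\sigma_--\delta,\sigma_++\delta]$. Moreover, for $0<\varepsilon<1$,
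$$\mathbb P(\sigma_{\min}(\Omega)\le\varepsilon\sigma_-)\le k(\sqrt e\,\varepsilon)^\alpha .$$

(ii) For all $k,m\geq1$ and $\delta\ge0$,
$$\mathbb P\big(\|\Omega\|>\sqrt{k+s+2}+\sqrt{m+s+2}+\delta\big)\le\min(k,m)\,e^{-\delta^2/2}.$$

*Proof.* (i) Write $\Omega=\sum_i\sqrt{x_i}\,u_iv_i^*$, with the terms in random order. Under the Gaussian law, the singular frames may be taken Haar and independent of the $x_i$, which have the Wishart eigenvalue density.

Average $P$ over the two frames. The result is a polynomial in the singular values. It is even in each of them, by the symmetry $v_i\mapsto-v_i$. It has degree at most $2s$ in each, by Definition 2.5. Hence the $x_i$ have joint density
$$Q(x_1,\dots,x_k)\prod_{i<j}|x_i-x_j|\prod_ix_i^{\alpha/2}e^{-x_i/2},$$
where $Q$ has degree at most $s$ in each variable.

Given the other variables, $x_i$ thus satisfies Lemma 3.1 with $D=s+k-1$. A union bound over $i$ proves (i).

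(ii) Transpose so that $k\le m$, append two independent Gaussian columns, and apply (i). Appending columns cannot decrease the norm. ∎

In Corollary 2.6 we have $m+s=\ell$, so the edges in (i) are $\sqrt\ell\pm\sqrt{k+s+1}$.

## 4. Approximation errors

This section bounds the Nyström error of a self-steered sketch and then examines sharpness. We abbreviate $Y_T,Z_T,N_T$ to $Y,Z,N$.

### 4.1. Error bounds

The operator below may be any measurable function of the steps. In particular, it may be the pullback of a discontinuous operator field evaluated at the last iterate.

**Theorem 4.1 (Approximation error after $T$ steps).** Let $A$ be an $\mathscr F_T$-measurable PSD operator on $V$, and let $\mathcal E=\Pi_{Z^\perp}(A/\Xi)\Pi_{Z^\perp}$. If $\operatorname{rank}A\le\ell-T$, then $\mathcal E=0$ almost surely.

For general $A$, let $k\ge1$ satisfy $p=\ell-k-T-1\ge8$, and put $\beta=16k^{2/p}\ell/p^2$. Then, almost surely,
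$$\mathbb E\big[\|\mathcal E\|\mid\mathscr F_T\big]\le\lambda_{k+1}(A)+\beta\Big(3\sqrt{\ell\lambda_{k+1}(A)}+\sqrt{\tau_k(A)}\Big)^2,\tag{4.1}$$
$$\mathbb E\big[\operatorname{tr}\mathcal E\mid\mathscr F_T\big]\le\big(1+9(k+T+2)\beta\big)\,\tau_k(A).\tag{4.2}$$

*Proof.* Condition on $\mathscr F_T$ throughout. Write $\Xi=Y\oplus W$ with $W=\operatorname{range}\Omega$, as in Corollary 2.6, and let $A'=(A/Y)|_N$. By (1.2), $\mathcal E$ equals $A'/W$ on $N$ and vanishes on $N^\perp$. Also $A'\preceq A|_N$, so $\lambda_j(A')\le\lambda_j(A)$.

Diagonalize $A'=\Lambda_1\oplus\Lambda_2$, with the $k$ largest eigenvalues in $\Lambda_1$. Split the rows of $\Omega$ into $\Omega_1$ and $\Omega_2$ accordingly. Whenever $k\le\ell-T$, the block $\Omega_1$ has full row rank almost surely. Taking $u=\Omega\Omega_1^\dagger v_1$ in (1.2) gives
$$A'/W\preceq B^*B,\qquad B=\Lambda_2^{1/2}\,[\,-\Omega_2\Omega_1^\dagger,\ \ \mathrm{Id}\,].$$
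This proves the first assertion. It also gives
$$\|\mathcal E\|\le\|\Lambda_2\|+\|\Lambda_2^{1/2}\Omega_2\|^2\|\Omega_1^\dagger\|^2,\qquad \operatorname{tr}\mathcal E\le\operatorname{tr}\Lambda_2+\|\Lambda_2^{1/2}\Omega_2\Omega_1^\dagger\|_F^2 .\tag{4.3}$$

*The leading block.* Apply Theorem 3.2(i) to $\Omega_1$. Here $\alpha=\ell-s-k-1\ge p$ and $\sigma_-=\alpha/\sigma_+\ge\alpha/(2\sqrt\ell)$. The variable $X=\sigma_-\|\Omega_1^\dagger\|/(\sqrt e\,k^{1/\alpha})$ satisfies $\mathbb P(X\ge u)\le u^{-\alpha}$ for $u\ge1$. Thus $\mathbb EX^4\le\alpha/(\alpha-4)\le2$, and
$$\big(\mathbb E\|\Omega_1^\dagger\|^4\big)^{1/2}\le\frac{4\sqrt2\,e\,k^{2/\alpha}\ell}{\alpha^2}\le\beta .\tag{4.4}$$

*The trailing block.* Let $\Omega^{(j)}$ consist of the first $j$ rows of $\Omega_2$. Since $\ell\ge s+10$, we have $\sqrt{s+2}+\sqrt{\ell+2}\le2\sqrt\ell$. By Theorem 3.2(ii), the excess $\xi=(\|\Omega^{(j)}\|-\sqrt j-2\sqrt\ell)_+$ satisfies $\mathbb P(\xi^2>u)\le\ell e^{-u/2}$. Hence $(\mathbb E\xi^4)^{1/2}\le2\log\ell+\sqrt8\le\ell$, and
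$$\big(\mathbb E\|\Omega^{(j)}\|^4\big)^{1/4}\le\sqrt j+3\sqrt\ell .$$

Write $\Lambda_2=\sum_jc_j\Pi_j$, where $c_j\ge0$ and $\Pi_j$ projects onto the first $j$ coordinates. Then $\sum c_j=\|\Lambda_2\|$ and $\sum jc_j=\operatorname{tr}\Lambda_2$. Moreover, $\|\Lambda_2^{1/2}\Omega_2\|^2\le\sum c_j\|\Omega^{(j)}\|^2$. Two applications of Minkowski's inequality give
$$\big(\mathbb E\|\Lambda_2^{1/2}\Omega_2\|^4\big)^{1/2}\le\sum_jc_j(\sqrt j+3\sqrt\ell)^2\le\Big(\sqrt{\operatorname{tr}\Lambda_2}+3\sqrt{\ell\|\Lambda_2\|}\Big)^2 .$$
With (4.3), (4.4) and the Cauchy–Schwarz inequality, this proves (4.1).

*The trace.* Let $\omega$ be a row of $\Omega_2$, and let $z$ be its component in the row space of $\Omega_1$. Given $\Omega_1$, the vector $z$ is an $s$-tilted $1\times k$ matrix. Theorem 3.2(ii) yields
$$\mathbb E[|z|^2\mid\Omega_1]\le\big(\sqrt{s+3}+\sqrt{k+s+2}+\sqrt2\big)^2\le9(k+T+2).$$
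Since $|\omega\Omega_1^\dagger|\le|z|\,\|\Omega_1^\dagger\|$, we obtain $\mathbb E|\omega\Omega_1^\dagger|^2\le9(k+T+2)\beta$. Summing over the rows in (4.3) proves (4.2). ∎

The theorem confines the damage to at most $T$ known directions, which can be added to the sketch.

**Corollary 4.2.** All conclusions of Theorem 4.1 hold with $A-A\langle\Xi+Z\rangle$ in place of $\mathcal E$. The bound (4.1) also holds with $\lambda_{T+1}(A-A\langle\Xi\rangle)$ in place of $\|\mathcal E\|$. If $\ell\ge18$ and $k+T\le\ell/2$, then $\beta\le162/\ell$, so that
$$\mathbb E\big[\|A-A\langle\Xi+Z\rangle\|\mid\mathscr F_T\big]\le C\Big(\lambda_{k+1}(A)+\frac{\tau_k(A)}\ell\Big)$$
with an absolute constant $C$.

*Proof.* Formula (1.2) gives $0\preceq A/(\Xi+Z)\preceq\mathcal E$. Since $\dim Z\le T$, the Courant–Fischer theorem gives $\lambda_{T+1}(A/\Xi)\le\|\mathcal E\|$. Under the last assumptions, $p\ge4\ell/9$ and $k^{2/p}\le(p+1)^{2/p}\le2$. ∎

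### 4.2. Sharpness

We first show that no other choice of appended columns improves their number or the lifetime of the sketch.

**Proposition 4.3.** Let $F_t(y)=\frac12|y-b_t|^2$ with $0\ne b_t\in N_{t-1}$, and let $D$ be any $\mathscr F_T$-measurable subspace.

(i) If $\dim D<T$, some $\mathscr F_T$-measurable rank-one projection $A$ has $A\langle\Xi+D\rangle=0$.

(ii) If $k+T>\ell$ and $d\ge k+T+\dim D$, some $\mathscr F_T$-measurable rank-$k$ projection $A$ has $\|A-A\langle\Xi+D\rangle\|=1$.

*Proof.* All steps are active, by the proof of Theorem 2.4. For (i), project onto a line in $Z\cap D^\perp$, which is orthogonal to $\Xi+D$. For (ii), project onto a $k$-dimensional subspace of $(Y+D)^\perp$. Then $A\langle\Xi+D\rangle$ has rank at most $\ell-T<k$. ∎

If the remaining $\ell-T$ dimensions were fresh, the numerator of $\beta$ could contain $\ell-T$ in place of $\ell$. The next result rules this out.

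**Proposition 4.4.** Fix $m\ge10$. Let $T$ be a positive multiple of $m$, let $\ell=T+m$, and let $d$ be sufficiently large. There are deterministic quadratic models and a unit vector $e_0$ such that $A=Te_0e_0^*+\mathrm{Id}/d$ satisfies
$$\mathbb E\big[\|A-A\langle\Xi+Z\rangle\|\mid\mathscr F_T\big]\ge c\,\ell$$
with positive probability. The constant $c>0$ depends only on $m$.

For this operator, (4.1) with $k=1$ gives the matching upper bound $O(\ell)$. An independent Haar sketch of dimension $m$ has expected error $O(1)$.

*Proof.* Constants depend only on $m$ and may change from line to line. Write $T=m(n-1)$. Decompose $V=E\oplus E'\oplus E''$ orthogonally, where $E$ has orthonormal basis $e_0,\dots,e_m$ and $\dim E''=2T$.

*A concentrated weight.* On $E$, define
$$Q(z)=\prod_{j=1}^m\frac{\operatorname{Im}\big((z_0+iz_j)^n\big)}{z_j}.$$
If $z_0+iz_j=\varrho e^{i\theta}$, the $j$th factor is $\varrho^{n-1}\sin(n\theta)/\sin\theta$. This is a product of $n-1$ real linear forms. Thus $Q(z)=\prod_{t=1}^T\langle a_t,z\rangle$ for some nonzero $a_t\in E$.

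For $0<|z|\le1$, we have $Q(z/|z|)^2\le\prod_j\min(n^2,z_j^{-2})$. Integrating over the ball shows that the spherical mean of $Q^2$ is at most $Cn^m$. On the cap of angular radius $1/n$ about $e_0$, we have $Q^2\ge cn^{2m}$. This cap therefore has probability at least $c$ under the spherical density proportional to $Q^2$.

*The resulting error.* Let $K_t$ be the projection of $E\oplus E'$ onto $E\cap a_t^\perp$. Let $\Omega:\mathbb R^m\to E\oplus E'$ have density (2.2), with blocks $\Omega_E$ and $\Omega_{E'}$. Let $z$ be a unit normal to $\operatorname{range}\Omega_E$ in $E$, with random sign. Then
$$\det(\Omega^*K_t\Omega)=\det(\Omega_E^*\Omega_E)\,\langle a_t,z\rangle^2/|a_t|^2 .$$
So $z$ has density proportional to $Q^2$, and $\Omega_{E'}$ is standard Gaussian. By homogeneity, $\mathbb E\|\Omega_E\|_F^2=m(m+1)+2mT$.

For large $d$, it follows that with probability at least $c$,
$$|\Omega^*e_0|^2=|\Omega_E^*(e_0-z)|^2\le C/T\qquad\text{and}\qquad\Omega_{E'}^*\Omega_{E'}\succeq\tfrac d2\,\mathrm{Id}.$$
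On this event, (1.2) gives
$$\langle e_0,(A/\operatorname{range}\Omega)e_0\rangle\ge\min_v\Big\{T\big(1-\langle\Omega^*e_0,v\rangle\big)^2+\tfrac12|v|^2\Big\}=\frac1{T^{-1}+2|\Omega^*e_0|^2}\ge cT .$$
The expected error is thus at least $cT$. By dominated convergence, this remains true after adding a small positive multiple of the identity to each $K_t$.

*Realization by models.* Let $u_1,w_1,\dots,u_T,w_T$ be an orthonormal basis of $E''$, and put
$$F_t(y)=\tfrac12\langle y,(K_t\oplus\mathrm{Id}_{E''})y\rangle-\langle u_t+w_t,y\rangle .$$
Any sketch $\operatorname{span}(u_1,\dots,u_T)\oplus W$ with $W\subset E\oplus E'$ produces $y_t=u_t$ and $r_t=-w_t$. For this history, (2.1) is the law just studied. Since $A$ is block diagonal, adding $Y+Z=E''$ to $W$ does not change the error at $e_0$.

Because $A\succ0$, the expected error computed from (2.1) is continuous in the history near this one. The history is continuous in $\Xi$, so each of its neighborhoods has positive probability. Finally, $T\ge\ell/2$. ∎

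## 5. Self-steered sketches in optimization

This section verifies Definition 2.2 for Newton-type methods.

Consider first the methods of [18, Section 4.1] with a transported sketch. The unregularized Newton step minimizes a quadratic over $\Xi$, whatever the radial factor of the sketch. It is covered when the Hessian is positive definite. For an isometric sketch, the cubic step minimizes a cubic model over $\Xi$, and it is covered for every geodesically convex $C^2$ objective. In both cases, Corollary 4.2 applies to the Hessian at each iterate between two refreshes, within the stated range of $T$.

### 5.1. Gaussian sketches

For a Gaussian sketch, the regularization in [18] acts on the coefficient vector. The step then depends on more than the range of the sketch. Since our bounds do not involve $d$, this case follows by enlarging the space.

**Corollary 5.1.** Let $G:\mathbb R^\ell\to V$ be standard Gaussian, and let $y_t=Gv_t$ with
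$$v_t=\operatorname*{argmin}_v\Big\{F_t(Gv)+\frac{\nu_t}2|v|^2+\frac{\rho_t}6|v|^3\Big\}.$$
Here $F_t$ is convex and $C^2$, the numbers $\nu_t,\rho_t\ge0$ are not both zero, and all three depend measurably on $y_1,\dots,y_{t-1}$. Let $Z$ be the span of $\nabla F_1(y_1),\dots,\nabla F_T(y_T)$. Then (4.1) and (4.2) hold with $A-A\langle\operatorname{range}G+Z\rangle$ in place of $\mathcal E$.

*Proof.* Let $U$ be a Haar orthonormal $\ell$-frame in $V\oplus\mathbb R^n$, and run the method with $G_n=\sqrt n\,\Pi_VU$. Then $Uv_t$ minimizes the model
$$u\mapsto F_t(\sqrt n\,\Pi_Vu)+\frac{\nu_t}2|u|^2+\frac{\rho_t}6|u|^3$$
over $\operatorname{range}U$. Its residual equals $\sqrt n\,\nabla F_t(y_t)$ modulo $\operatorname{range}U$. The augmented sketch therefore projects onto $\operatorname{range}G_n+Z$. By (1.2), Corollary 4.2 applied to $A\oplus0$ proves the claim for $G_n$.

As $n\to\infty$, $G_n$ converges to $G$ in total variation [7]. Multiply either inequality by a nonnegative function $\varphi(y_1,\dots,y_T)$ for which $\varphi\operatorname{tr}A$ is bounded, and take expectations. Both sides are now expectations of fixed bounded functions of the sketching matrix, so the inequality passes to the limit. Such functions $\varphi$ suffice to recover the conditional inequality. ∎

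### 5.2. Ridge-regularized Nyström steps

The corrected approximation can itself drive the iteration. Let $R$ be a retraction and $\mathcal T$ an isometric vector transport.

**Algorithm 1 (Transported sketch with residual correction).** Draw a Haar subspace $S_0\in\mathrm{Gr}(\ell,\mathrm T_{x_0}\mathcal M)$. For $t=0,\dots,T-1$:

1. Set $H=\operatorname{Hess}f(x_t)$ and $b=-\operatorname{grad}f(x_t)$.
2. Compute $\eta_t=(H\langle S_t\rangle+\nu_t\mathrm{Id})^{-1}b$ and $r=b-(H+\nu_t\mathrm{Id})\eta_t$.
3. Set $x_{t+1}=R_{x_t}(\alpha_t\eta_t)$ and $S_{t+1}=\mathcal T_{x_t\to x_{t+1}}(S_t+\mathbb Rr)$.

The parameters $\nu_t>0$ and $\alpha_t$ may depend on the iterates and directions already computed.

**Corollary 5.2.** Let $f$ be $C^2$ with positive definite Hessian, and let $T\le\min(\ell,d-\ell)$. Given $x_0,\dots,x_T$, the bounds (4.1) and (4.2) hold for $A=\operatorname{Hess}f(x_T)$, with $A-A\langle S_T\rangle$ in place of $\mathcal E$.

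*Proof.* Pull back to $V$, and suppose inductively that $S_t=\Xi\oplus Z_t$. Let $u$ minimize
$$F(u)=\tfrac12\langle u,Hu\rangle+\tfrac1{2\nu_t}|b-Hu|^2$$
over $S_t$, and put $\eta=(b-Hu)/\nu_t$. Optimality says that $\nabla F(u)=H(u-\eta)$ is orthogonal to $S_t$. Hence $H\langle S_t\rangle\eta=Hu$, which gives $\eta=\eta_t$ and $\nabla F(u)=r$.

The function
$$F_{t+1}(y)=\min_{z\in Z_t}F(y+z)+\tfrac12|\Pi_{Z_t}y|^2$$
is a quadratic model determined by the past. Its minimizer over $\Xi\subset Z_t^\perp$ determines $u$, and its residual is $r$. The algorithm is therefore self-steered, with $S_{t+1}=\Xi\oplus Z_{t+1}$. Apply Corollary 4.2 and the tower property. ∎

## 6. Conclusion and future work

A transported sketch that has produced the iterates is no longer Haar given those iterates, but its law is explicit. Each active step reveals one direction inside the sketch and one orthogonal to it, and adds one determinant to the density. Once the residuals are appended, the Nyström guarantee survives for a number of steps proportional to the sketch size.

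Several questions remain. The factor $k^{2/p}$ is bounded when $p\ge\log k$, and we do not know whether it can be removed for smaller $p$. The histories in Proposition 4.4 may be rare, so bounds averaged over the history could be closer to the sharp bounds for independent sketches [10]. Our argument does not cover nonconvex models, or coefficient regularization with general radial factors. Finally, we have bounded approximation errors only. Convergence rates under reuse, comparable to those known for fresh sketches [9], are left open.
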